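\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\SetKwInput{KwInput}{Input}
\SetKwInput{KwGlobal}{Global Parameter}
\newcommand\E{\mathbb{E}}
\newcommand\F{\mathcal{F}}
\newcommand\G{\mathcal{G}}
\newcommand\HH{\mathcal{H}}
\newcommand\I{\mathbb{I}}
\newcommand\X{\mathcal{X}}
\newcommand\Z{\mathcal{Z}}
\newcommand\eps{\varepsilon}
\newcommand\lap{\mathrm{Lap}}
\newcommand\soa{\mathtt{SOA}}
\newcommand\est{\mathrm{Est}}
\newcommand\ld{\mathrm{Ldim}}
\newcommand\poly{\mathrm{poly}}
\newcommand\clip{\mathrm{clip}}

\title{Private Online Learning from Sanitized Feedback:\\ Optimal Small-Loss Regret against an Adaptive Adversary}
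\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic online learning under differential privacy when the data are chosen by an adaptive adversary. For a class of Littlestone dimension $d$, the best known regret over $T$ rounds is $\tilde O_d(\sqrt T/\eps)$, due to \citet{li2025}. Their learner is improper, and the bound is vacuous for $\eps\le 1/\sqrt T$. We give a proper $(\eps,\delta)$-differentially private learner with regret $\tilde O_d(\sqrt{L^\star/\eps}+1/\eps)$, where $L^\star$ is the number of mistakes of the best concept. We prove a matching lower bound for every class with at least three concepts, valid whenever $T\ge\max\{1/\eps,(\eps L^\star)^2\}$. In terms of $T$ alone our regret is $\tilde O_d(\sqrt{T/\eps})$, and we show that no fixed power of $\eps T$ can be saved for all Littlestone classes. The learner sees only synthetic data. The main tool is a minimax argument showing that adversarial errors in such data cost little more than independent noise of the same size.
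\end{abstract}

\section{Introduction}

Many learning systems are updated continually on data supplied by their users. Each published model may reveal something about earlier data, and it may also influence the data that arrive next. Differential privacy (DP)~\citep{dwork2006} gives a rigorous way to limit the leakage. Because of this feedback, it is important that both privacy and accuracy hold for data chosen in response to the learner's outputs.

The Littlestone dimension determines which concept classes can be learned online~\citep{littlestone1988,bendavid2009} and which can be PAC learned privately~\citep{alon2022}. \citet{golowich2021} showed that the two requirements can be met together when the data are realizable. \citet{li2025} then obtained two bounds against an adaptive adversary for every class of Littlestone dimension $d$. One learner makes $O_d(\log(T/\delta)/\eps)$ mistakes in the realizable setting. Another has regret $\tilde O(d\sqrt T/\eps)+\tilde O_d(T^{1/3}/\eps^{2/3})$ in the agnostic setting.

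These results leave the cost of privacy in the agnostic setting undetermined. The regret bound is sublinear only if $T\gg1/\eps^2$, whereas about $1/\eps$ rounds suffice for realizable data. It is also no better when a handful of labels are wrong than when half of them are. Both limitations come from a reduction to private online prediction from experts (OPE). Against an adaptive adversary, private OPE with many experts has regret $\tilde\Omega(\min\{T,\sqrt T/\eps\})$, even if one expert is perfect~\citep{asi2023,liye2026}. It is therefore natural to ask whether the same barrier applies to Littlestone classes once the labels contain errors.

A further limitation is that both learners are improper. The proper agnostic learner of \citet{li2025} has regret $\tilde O_d(T^{3/4}/\eps^{1/4})$. They asked whether a proper private learner can attain regret $\tilde O_d(\sqrt T)$, and whether it can make polylogarithmically many mistakes on realizable data.

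\subsection{Our Contributions}

Let $L^\star$ denote the number of mistakes made by the best concept in hindsight. Our main result is a single proper learner for all values of $L^\star$, which it need not know.

\begin{theorem}\label{thm:main}
Let $\HH$ have Littlestone dimension $d$ and dual Littlestone dimension $d^\star$, and let $\beta\in(0,1)$. There is an $(\eps,\delta)$-differentially private proper online learner for $\HH$ whose regret against any adaptive adversary is, with probability at least $1-\beta$, at most
\[
\sqrt{KL^\star}+K,\qquad\text{where }K=\frac{\poly(d,d^\star,\log(T/\delta\beta))}{\eps}.
\]
\end{theorem}

Recall that $d^\star\le2^{2^{d+2}}-2$~\citep{bhaskar2021}. Taking $\beta=1/T$ gives expected regret $\tilde O_d(\sqrt{T/\eps})$ in the agnostic setting and $\tilde O_d(1/\eps)$ expected mistakes in the realizable setting. This answers both questions on proper learning, and it shows that Littlestone classes are not subject to the barrier for OPE.

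Our second result shows that the bound is optimal class by class, even among improper learners.

\begin{theorem}\label{thm:lower}
Let $\HH$ contain at least three concepts. Let $T\ge1/\eps$, and let $L$ be an integer with $0\le L\le\min\{T,\sqrt T/\eps\}$. For every $(\eps,\delta)$-differentially private online learner for $\HH$, there is an adaptive adversary that always ensures $L^\star\le L$ and forces expected regret $\Omega(\sqrt{L/\eps}+1/\eps)$.
\end{theorem}

In this range, the minimax regret of every such Littlestone class is therefore
\[
\tilde\Theta_d\big(\sqrt{L/\eps}+1/\eps\big).
\]
Without privacy the rate is $\tilde\Theta_d(\sqrt L+1)$, so privacy multiplies the leading term by $1/\sqrt\eps$. For $T\le1/\eps^2$ we may take $L=T$, and the worst-case regret is $\tilde\Theta_d(\sqrt{T/\eps})$. This separates adaptive from oblivious adversaries. At $T=1/\eps^2$, the adaptive regret is $\tilde\Theta_d(T^{3/4})$, while the oblivious learner of \citet{li2025} has regret $\tilde O_d(T^{2/3})$.

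For longer horizons, $\sqrt{T/\eps}$ remains the best rate that holds for all Littlestone classes.

\begin{theorem}\label{thm:hyper}
For every integer $r\ge2$, there is a class of Littlestone dimension at most $2r+1$ with the following property. For all $T\ge1/\eps$, every $(\eps,\delta)$-differentially private online learner has expected regret $\Omega_r\big(\sqrt{T/\eps}\cdot(\eps T)^{-1/(2r)}\big)$ against some adaptive adversary.
\end{theorem}

Our improvements concern $\eps$, $L^\star$ and properness. The improper learners of \citet{li2025} have fewer logarithmic factors in the realizable setting, and a better dependence on $d$ in the leading agnostic term.

\subsection{Related Work}

For realizable data and an oblivious adversary, \citet{lyu2026} gave a private learner whose mistake bound is polynomial in $d$. \citet{sanyal2026} studied learning and prediction in the same setting. Neither work treats agnostic data or adaptive adversaries. Small-loss bounds for private OPE were obtained by \citet{liye2026} against an oblivious adversary. As noted above, these cannot hold against an adaptive one.

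Our learner builds on two ideas of \citet{li2025}: learning from sanitized examples, and running the expert construction of \citet{bendavid2009} on sanitized intervals. Dyadic intervals were introduced to DP by \citet{dwork2010} and \citet{chan2011}. Bounding regret through minimax duality and martingales is a standard method under full information~\citep{abernethy2009}. Our contribution here is to apply it to feedback that is inaccurate at every time scale.

Littlestone classes can be sanitized with additive error~\citep{bousquet2020,ghazi2021,li2025}. For a small-loss bound we need an error that shrinks with the count. Relative error guarantees over finite domains were studied by \citet{ghazi2025}. We derive the guarantee that we need by combining private multiplicative weights~\citep{hardt2010}, individual privacy charging~\citep{kaplan2021,cohen2023}, and a variant of the rank of \citet{moran2026}. The way we split a class when its standard predictor is not locally realizable follows the irreducibility technique of \citet{ghazi2021} and \citet{lyu2026}. Theorem~\ref{thm:hyper} is related to the discrepancy lower bounds for private range counting of \citet{muthu2012}.

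\section{Preliminaries}

Throughout, $T\ge2$, $d\ge1$ and $0<\delta\le\eps\le0.1$. A tilde hides factors polylogarithmic in $T/\delta$, and a subscript $d$ hides factors that depend only on $d$. We identify a Boolean function with the set on which it equals $1$.

\subsection{Online Learning}

Fix a class $\HH\subseteq\{0,1\}^\X$. In round $t\in[T]$, the learner outputs $h_t:\X\to\{0,1\}$. An \emph{adaptive} adversary, having seen $h_1,\dots,h_{t-1}$, chooses an example $(x_t,y_t)$. For a set $I$ of rounds, let
\[
L_I(h)=\sum_{t\in I}\I[h(x_t)\ne y_t],\qquad L^\star=\min_{h\in\HH}L_{[T]}(h).
\]
The \emph{regret} is $\sum_t\I[h_t(x_t)\ne y_t]-L^\star$. The learner is \emph{proper} if every $h_t$ belongs to $\HH$.

The \emph{Littlestone dimension} $\ld(\HH)$ is the largest depth of a complete binary tree, with internal nodes labeled by points, in which the labeling along each path is realized by a concept. We set $\ld(\emptyset)=-1$. The \emph{dual Littlestone dimension} is the Littlestone dimension of $\X$ viewed as a class of functions on $\HH$.

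For a nonempty class $V$ of finite Littlestone dimension, let $\soa(V)(x)$ be a label $y$ maximizing $\ld(\{h\in V:h(x)=y\})$, with ties broken toward $0$. The basic property of this predictor~\citep{littlestone1988} is that
\begin{equation}\label{eq:soa}
V[x]:=\{h\in V:h(x)\ne\soa(V)(x)\}\quad\text{satisfies}\quad\ld(V[x])<\ld(V).
\end{equation}

\begin{definition}[Local Realizability]
A function is \emph{$q$-locally realizable} by $\HH$ if, on every set of at most $q$ points, it agrees with some member of $\HH$.
\end{definition}

The next fact is immediate from the definition.

\begin{fact}\label{fact:split}
Let $V\subseteq\HH$ be nonempty. If $\soa(V)$ is not $q$-locally realizable by $\HH$, then there are points $x_1^V,\dots,x_q^V$ with $V=\bigcup_{a\le q}V[x_a^V]$.
\end{fact}

\subsection{Differential Privacy}

Two distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(O)\le e^\eps Q(O)+\delta$ and $Q(O)\le e^\eps P(O)+\delta$ for every event $O$. Two datasets are \emph{neighboring} if one is obtained from the other by replacing one entry. A batch algorithm is $(\eps,\delta)$-differentially private if its outputs on neighboring datasets are $(\eps,\delta)$-indistinguishable.

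For online algorithms, we use the definition of \citet{jain2023}, as did \citet{li2025}.

\begin{definition}[Privacy with Adaptive Inputs]
Consider an adversary that supplies examples adaptively and, in one round of its choice, supplies a pair $z^{(0)},z^{(1)}$. In that round the algorithm receives $z^{(b)}$, where $b$ is hidden from the adversary. The algorithm is $(\eps,\delta)$-differentially private if the views of every such adversary for $b=0$ and $b=1$ are $(\eps,\delta)$-indistinguishable.
\end{definition}

We use post-processing and basic adaptive composition, under which the privacy parameters add.

\subsection{Sanitization}

For a dataset $S\in\Z^n$ and a set $g\subseteq\Z$, let $S(g)$ be the number of entries of $S$ in $g$. For $a,b\ge0$, write
\[
a\approx_\kappa b\quad\text{if}\quad|\sqrt a-\sqrt b|\le\sqrt\kappa.
\]
This corresponds to an error of order $\sqrt{\kappa b}+\kappa$.

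\begin{definition}[Square-Root Sanitizer]
A \emph{$(\kappa,\beta)$-square-root sanitizer} for $\G\subseteq\{0,1\}^\Z$ maps $S\in\Z^n$ to a function $\est:\G\to[0,\infty)$ such that, with probability at least $1-\beta$, we have $\est(g)\approx_\kappa S(g)$ for all $g\in\G$.
\end{definition}

Such a sanitizer also yields synthetic data. Choose, by a fixed rule, some $S'\in\Z^n$ with $S'(g)\approx_\kappa\est(g)$ for all $g$, or a default dataset if there is none. When the sanitizer succeeds, $S$ itself is a candidate, and the chosen dataset satisfies $S'(g)\approx_{4\kappa}S(g)$ for all $g$.

The triangle inequality in $\mathbb R^u$ gives the following rule for adding estimates.

\begin{fact}\label{fact:add}
If $\sqrt{a_i}\le\sqrt{b_i}+\sqrt\kappa$ for all $i\in[u]$, then $\sqrt{\sum_ia_i}\le\sqrt{\sum_ib_i}+\sqrt{u\kappa}$. In particular, $a_i\approx_\kappa b_i$ for all $i$ implies $\sum_ia_i\approx_{u\kappa}\sum_ib_i$.
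\end{fact}

A \emph{dyadic interval} has the form $\{a2^j+1,\dots,(a+1)2^j\}$ for integers $a,j\ge0$. Each round belongs to at most $1+\log_2T$ dyadic subintervals of $[T]$. Each subinterval of $[T]$ is a disjoint union of at most $2+2\log_2T$ dyadic intervals, and we fix one such decomposition.

\section{Agnostic Online Learning}\label{sec:upper}

In this section we describe the learner of Theorem~\ref{thm:main}. It sanitizes each dyadic interval as soon as the interval ends, and it has no other access to the data. Privacy is then easy to prove. The difficulty is to predict well from this information.

\subsection{Prediction from Sanitized Feedback}

We first recall the obstacle. The proper learner of \citet{li2025} sanitizes consecutive batches and never revisits them. The errors of different batches may all have the same sign, which leads to regret of order $T^{3/4}$. Sanitizing every dyadic interval stops this accumulation, but now the estimates of past losses are repeatedly revised. The adversary knows the true data and may anticipate the revisions. For exponential weights on cumulative losses with error $\Delta$, the usual analysis gives regret about $\sqrt{\Delta T}$. With $\Delta\approx\sqrt T$, this is again $T^{3/4}$.

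We overcome the obstacle in two steps.

\textbf{Exchanging the order of play.} We let an opponent choose both the losses and the estimates, subject only to the accuracy guarantee. By the minimax theorem, it suffices to do well when the opponent's distribution is known. In that case we follow the expert with the smallest conditional expected loss, given the estimates so far. It remains to show that these one-step forecasts add up to roughly the true loss of each expert.

\textbf{Revisions are martingale differences.} When two adjacent dyadic intervals merge, the conditional expected loss on the left one is revised. The revision has conditional mean zero, however biased the sanitizer is. It is also small, since the left interval has already been sanitized. Thus the revisions at each scale add up like independent noise, and there are only $O(\log T)$ scales.

This gives the following theorem, which makes no reference to privacy. The proof is in Appendix~\ref{app:feedback}.

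\begin{theorem}\label{thm:feedback}
Let $N\ge1$ and $\kappa\ge1$. Suppose that at the end of each dyadic interval $I\subseteq[T]$ we receive a vector $\est_I\in\{0,\dots,T\}^N$. There is a deterministic rule that maps the vectors received before round $t$ to a distribution $w_t$ on $[N]$, with the following guarantee. For all $\ell_1,\dots,\ell_T\in\{0,1\}^N$ satisfying $\est_I(i)\approx_\kappa\sum_{t\in I}\ell_t(i)$ for every $I$ and $i$,
\[
\sqrt{\sum_{t=1}^T\langle w_t,\ell_t\rangle}\le\sqrt{\min_{i\in[N]}\sum_{t=1}^T\ell_t(i)}+O\left(\log T\sqrt{\kappa\log(NT)}\right).
\]
\end{theorem}

The inequality holds for every sequence of losses and accurate estimates. It therefore holds when these are generated adaptively.

\subsection{Online Learning via Sanitized Experts}\label{sec:experts}

The feedback is supplied by the following sanitizer, which we construct in Appendix~\ref{app:sanitizer}.

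\begin{theorem}\label{thm:sanitizer}
Let $\G$ have Littlestone dimension at most $d$ and dual Littlestone dimension at most $d^\star$. For every input size $n$, there is an $(\eps,\delta)$-differentially private $(\kappa,\beta)$-square-root sanitizer for $\G$ with $\kappa=\poly(d,d^\star,\log(n/\delta\beta))/\eps$.
\end{theorem}

We also need finitely many experts whose predictions can be both sanitized and imitated by a proper learner. Let $\HH_q$ be the class of functions that are $q$-locally realizable by $\HH$. Let $\HH_q^{\mathrm{label}}$ consist of the functions $(x,y)\mapsto\I[g(x)\ne y]$ for $g\in\HH_q$.

\begin{lemma}\label{lem:local}
There is an integer $q\ge T$ with $\log q=O(d^\star+\log(dT))$ such that:
\begin{itemize}
\item $\HH_q^{\mathrm{label}}$ has Littlestone dimension at most $d$ and dual Littlestone dimension at most $2d^\star+1$.
\item Each $g\in\HH_q$ has a finitely supported distribution $\mu_g$ on $\HH$ with $\Pr_{h\sim\mu_g}[h(x)\ne g(x)]\le1/T$ for all $x\in\X$.
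\end{itemize}
\end{lemma}

For a dyadic interval $I$, let $S'_I$ be the synthetic sequence obtained by sanitizing its examples with respect to $\HH_q^{\mathrm{label}}$. For any other interval, define $S'_I$ by concatenating the sequences of its dyadic decomposition.

An expert, described in Algorithm~\ref{alg:expert}, is indexed by $d$ pairs in $[T]\times[q]$. It holds a subclass $V$, and each pair specifies one step that reduces the dimension of $V$. If a step is undefined or makes $V$ empty, the expert outputs a fixed member of $\HH$ from then on. There are $N=(Tq)^d$ experts.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwGlobal{horizon $T$, class $\HH$, integer $q$}
\KwInput{pairs $(t_1,a_1),\dots,(t_d,a_d)$, synthetic sequences $S'_I$}
$V\gets\HH$, $l\gets1$.\;
\For{$k=1,\dots,d$}{
\eIf{$\soa(V)\in\HH_q$}{
Output $\soa(V)$ in rounds $l,\dots,t_k$.\;
Let $x$ be the point in the $a_k$-th example of $S'_{[l,t_k]}$, and set $l\gets t_k+1$.\;
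}{
Let $x$ be the point $x^V_{a_k}$ of Fact~\ref{fact:split}.\;
}
$V\gets V[x]$.\;
}
Output the unique member of $V$ in all remaining rounds.\;
\caption{$\mathsf{Expert}$}\label{alg:expert}
\end{algorithm}

The output $g_t^e$ of expert $e$ in round $t$ depends only on synthetic sequences available before that round. The rounds split into at most $d+1$ intervals, called \emph{pieces}, on each of which the expert uses one member $g_P$ of $\HH_q$. Writing $L'_I(g)$ for the number of mistakes of $g$ on $S'_I$, we estimate the loss of $e$ on a dyadic interval $I$ by
\begin{equation}\label{eq:est}
\est_I(e)=\sum_{\text{pieces }P\text{ of }e\text{ meeting }I}L'_{P\cap I}(g_P).
\end{equation}
This is an integer between $0$ and $|I|$, and it is known when $I$ ends.

\begin{lemma}\label{lem:experts}
Suppose that $L'_I(g)\approx_{\kappa_1}L_I(g)$ for all intervals $I\subseteq[T]$ and all $g\in\HH_q$, where $\kappa_1\ge1$. Let $\kappa=(d+1)\kappa_1$ and $\ell_t(e)=\I[g_t^e(x_t)\ne y_t]$. Then $\est_I(e)\approx_\kappa\sum_{t\in I}\ell_t(e)$ for every dyadic $I$ and every $e$. Moreover, some expert satisfies
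\[
\sqrt{\textstyle\sum_t\ell_t(e)}\le\sqrt{L^\star}+3\sqrt\kappa.
\]
\end{lemma}

Algorithm~\ref{alg:main} puts these parts together. Appendix~\ref{app:experts} proves the two lemmas, specifies the parameters, and deduces Theorem~\ref{thm:main}.

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwGlobal{horizon $T$, class $\HH$, parameters $\eps,\delta,\beta$}
\KwInput{examples $(x_1,y_1),\dots,(x_T,y_T)$}
Start one copy of $\mathsf{Expert}$ for each index in $([T]\times[q])^d$.\;
\For{$t=1,\dots,T$}{
Compute $w_t$ from the previous estimates by the rule of Theorem~\ref{thm:feedback}.\;
Draw $e\sim w_t$, then draw and output $h_t\sim\mu_{g_t^e}$.\;
For each dyadic $I$ ending at $t$, compute $S'_I$ using Theorem~\ref{thm:sanitizer}.\;
For each dyadic $I$ ending at $t$, compute $\est_I$ by~\eqref{eq:est}.\;
}
\caption{Proper agnostic learner}\label{alg:main}
\end{algorithm}

\section{Lower Bounds}\label{sec:lower}

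We now outline the proofs of Theorems~\ref{thm:lower} and~\ref{thm:hyper}. The details are in Appendix~\ref{app:lower}.

For Theorem~\ref{thm:lower}, divide time into about $\eps L$ episodes. In each episode the adversary draws a secret label and presents it at a fixed point about $c/\eps$ times, for a small constant $c$. The difference between the losses of two concepts then performs a random walk of size $\sqrt{L/\eps}$. This alone does not force regret. A private learner can still be slightly correlated with each secret label, and it can bet heavily on that correlation.

The adversary therefore adds examples that penalize deviations of the learner from a slowly moving reference. These examples depend only on the learner's outputs, so they reveal nothing more about the secrets. The learner then does little better than the reference, and the reference moves too slowly to profit from the secrets. The learner may try to use the added examples to cancel the random walk, but a potential argument shows that it pays for whatever it cancels. Rounds on which the two concepts agree let the adversary observe the learner without increasing $L^\star$. This is where the condition $T\ge(\eps L)^2$ enters.

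For Theorem~\ref{thm:hyper}, the adversary instead keeps about $\eps T$ secret labels, one at each point of a finite affine space. At every point it uses online gradient ascent to cancel the learner's advantage. Low regret would then allow the secret labels to be reconstructed from the learner's outputs.

\section{Discussion and Future Work}

We have shown that $\sqrt{L^\star/\eps}+1/\eps$ is the optimal small-loss regret against an adaptive adversary, up to factors depending on the class and polylogarithmic factors. A proper learner attains it from synthetic data alone. Several questions remain.

\textbf{A fixed class with many errors.} Theorem~\ref{thm:lower} does not cover $L\gg\sqrt T/\eps$. Theorem~\ref{thm:hyper} determines the best exponents in $T$ and $\eps$ over all Littlestone classes, but an individual class may admit smaller regret in that range.

\textbf{Dimension and logarithmic factors.} We have not optimized the polynomial in Theorem~\ref{thm:main}. In particular, it does not recover the single factor of $\log T$ that \citet{li2025} obtain with an improper learner when $L^\star=0$.

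\textbf{Efficiency.} The rule in Theorem~\ref{thm:feedback} solves a finite but very large game. It would be useful to have a rule that runs in time polynomial in $N$ and $T$.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2009)]{abernethy2009} J.~Abernethy, A.~Agarwal, P.~Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem[Alon et~al.(2022)]{alon2022} N.~Alon, M.~Bun, R.~Livni, M.~Malliaris, and S.~Moran. Private and online learnability are equivalent. \emph{Journal of the ACM}, 2022.
\bibitem[Asi et~al.(2023)]{asi2023} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private online prediction from experts: Separations and faster rates. \emph{COLT}, 2023.
\bibitem[Ben-David et~al.(2009)]{bendavid2009} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem[Bhaskar(2021)]{bhaskar2021} S.~Bhaskar. Thicket density. \emph{Journal of Symbolic Logic}, 2021.
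\bibitem[Bousquet et~al.(2020)]{bousquet2020} O.~Bousquet, R.~Livni, and S.~Moran. Synthetic data generators: Sequential and private. \emph{NeurIPS}, 2020.
\bibitem[Chan et~al.(2011)]{chan2011} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Transactions on Information and System Security}, 2011.
\bibitem[Cohen and Lyu(2023)]{cohen2023} E.~Cohen and X.~Lyu. The target-charging technique for privacy analysis across interactive computations. \emph{NeurIPS}, 2023.
\bibitem[Dwork et~al.(2006)]{dwork2006} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2010)]{dwork2010} C.~Dwork, M.~Naor, T.~Pitassi, and G.~Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.
\bibitem[Ghazi et~al.(2021a)]{ghazi2021} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. \emph{STOC}, 2021.
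\bibitem[Ghazi et~al.(2021b)]{closure2021} B.~Ghazi, N.~Golowich, R.~Kumar, and P.~Manurangsi. Near-tight closure bounds for the Littlestone and threshold dimensions. \emph{ALT}, 2021.
\bibitem[Ghazi et~al.(2025)]{ghazi2025} B.~Ghazi, C.~Guzm\'an, P.~Kamath, A.~Knop, R.~Kumar, P.~Manurangsi, and S.~Sachdeva. PREM: Privately answering statistical queries with relative error. \emph{COLT}, 2025.
\bibitem[Golowich and Livni(2021)]{golowich2021} N.~Golowich and R.~Livni. Littlestone classes are privately online learnable. \emph{NeurIPS}, 2021.
\bibitem[Hanneke et~al.(2021)]{hanneke2021} S.~Hanneke, R.~Livni, and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.
\bibitem[Hardt and Rothblum(2010)]{hardt2010} M.~Hardt and G.~Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}, 2010.
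\bibitem[Jain et~al.(2023)]{jain2023} P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.
\bibitem[Kaplan et~al.(2021)]{kaplan2021} H.~Kaplan, Y.~Mansour, and U.~Stemmer. The sparse vector technique, revisited. \emph{COLT}, 2021.
\bibitem[Li et~al.(2025)]{li2025} B.~Li, W.~Wang, and P.~Ye. Private online learning against an adaptive adversary: Realizable and agnostic settings. arXiv:2510.00574, 2025.
\bibitem[Li and Ye(2026)]{liye2026} B.~Li and P.~Ye. Private online prediction from experts with small losses. arXiv:2610.29575, 2026.
\bibitem[Littlestone(1988)]{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 1988.
\bibitem[Lyu(2026)]{lyu2026} X.~Lyu. Private learning of Littlestone classes, revisited. \emph{STOC}, 2026. arXiv:2510.00076.
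\bibitem[Moran and Yan(2026)]{moran2026} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160, 2026.
\bibitem[Muthukrishnan and Nikolov(2012)]{muthu2012} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. \emph{STOC}, 2012.
\bibitem[Sanyal(2026)]{sanyal2026} A.~Sanyal. Private online learning and prediction for Littlestone classes. arXiv:2610.06822, 2026.
\bibitem[Zinkevich(2003)]{zinkevich2003} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Additional Preliminaries}

\subsection{Littlestone Classes}

The VC dimension is at most the Littlestone dimension. By Sauer's lemma, a class of Littlestone dimension $d$ therefore induces at most $(n+1)^d$ labelings of $n$ points. We also have
\begin{equation}\label{eq:union}
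\ld(\HH_1\cup\HH_2)\le\ld(\HH_1)+\ld(\HH_2)+1,
\end{equation}
because one can run an optimal learner for $\HH_1$ and switch to $\HH_2$ after $\ld(\HH_1)+1$ mistakes. We use two further published results.

\begin{lemma}[\citealp{closure2021}]\label{lem:xor}
If $\HH_1$ and $\HH_2$ have Littlestone dimension at most $d$, then $\{h_1\oplus h_2:h_1\in\HH_1,h_2\in\HH_2\}$ has Littlestone dimension $O(d)$.
\end{lemma}

\begin{lemma}[\citealp{hanneke2021}]\label{lem:hlm}
Let $\ld(\HH)=d$ and $n\ge2$. There is a non-private rule that maps the examples before round $t$ to a finitely supported distribution $\mu_t$ on $\HH$ such that, on every realizable sequence of length $n$,
\[
\sum_{t=1}^n\Pr_{h\sim\mu_t}[h(x_t)\ne y_t]\le\sqrt{dn}\cdot\mathrm{polylog}(n).
\]
\end{lemma}

\subsection{Concentration Inequalities}

\begin{lemma}\label{lem:mgf}
Let $Y'\ge0$ be a random variable with mean $Y$, and suppose that $\sqrt{Y'}$ lies in a fixed interval of length $2\sqrt\kappa$. Then $\E e^{\lambda(Y-Y')}\le e^{8\lambda^2\kappa Y}$ for all $\lambda\ge0$.
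\end{lemma}
\begin{proof}
We may write the interval as $[a,a+2\sqrt\kappa]$ with $0\le a\le\sqrt Y$. If $Y\ge\kappa$, then $Y'$ lies in an interval of length $4a\sqrt\kappa+4\kappa\le8\sqrt{\kappa Y}$, and Hoeffding's lemma gives the claim. If $Y<\kappa$, then $Y'\le9\kappa$, so $\E Y'^2\le9\kappa Y$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\E e^{-\lambda Y'}\le\exp(-\lambda Y+9\lambda^2\kappa Y/2)$.
\end{proof}

\begin{fact}\label{fact:conc}
Let $X_1,\dots,X_T\in\{0,1\}$ be adapted to a filtration, and let $\pi_t$ be the conditional mean of $X_t$ given the past. With probability at least $1-\beta$,
\[
\sqrt{\textstyle\sum_tX_t}\le\sqrt{\textstyle\sum_t\pi_t}+O\big(\sqrt{\log(T/\beta)}\big).
\]
\end{fact}
\begin{proof}
For $0<\lambda\le1$, the process $\exp(\sum_{s\le t}(\lambda X_s-(\lambda+\lambda^2)\pi_s))$ is a supermartingale. Apply Markov's inequality for each $\lambda=2^{-i}$ with $0\le i\le\log_2T$. With probability $1-\beta$, all these $\lambda$ satisfy $\sum_tX_t\le(1+\lambda)\sum_t\pi_t+O(\log(T/\beta))/\lambda$. Now choose the best $\lambda$.
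\end{proof}

\section{Proof of Theorem~\ref{thm:feedback}}\label{app:feedback}

\begin{proof}
We may assume $T=2^J$. Otherwise, append rounds with zero loss and use exact estimates for the dyadic intervals that end after the original horizon. In this proof, write $L_I(i)=\sum_{t\in I}\ell_t(i)$ and $L_{\min}=\min_iL_{[T]}(i)$. Put
\[
\Lambda=\ln\big(NT(J+1)^2\big),\qquad B=8(J+1)\sqrt{\kappa\Lambda}+2\sqrt\kappa.
\]

\textbf{The game.} A \emph{table} consists of losses $(\ell_t)$ and estimates $(\est_I)$ with $\est_I(i)\approx_\kappa L_I(i)$ for all dyadic $I$ and all $i$. A \emph{policy} maps the estimates received before each round $t$ to an expert $i_t$. There are finitely many tables and finitely many policies. The cost of a policy on a table is
\[
\sum_t\ell_t(i_t)-\big(\sqrt{L_{\min}}+B\big)^2.
\]
We will show that for every distribution on tables, some policy has expected cost at most $1$. By von Neumann's minimax theorem, some distribution on policies then has expected cost at most $1$ on every table. Define $w_t$, for each history of estimates, as the law of $i_t$ under this distribution. On every table we obtain
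\[
\sum_t\langle w_t,\ell_t\rangle\le\big(\sqrt{L_{\min}}+B\big)^2+1,
\]
which implies the theorem.

\textbf{The policy.} Fix a distribution on tables. Let $\E_t$ denote conditional expectation given all $\est_I$ with $I\subseteq[t]$. Choose $i_t$ to minimize $\E_{t-1}\ell_t(i)$. Define
\[
M_{-1}(i)=\sum_{t=1}^T\E_{t-1}\ell_t(i),\qquad
M_j(i)=\sum_{I\text{ dyadic},\,|I|=2^j}\E_{\max I}L_I(i)\quad(0\le j\le J).
\]
All of these lie in $[0,T]$. By the choice of $i_t$,
\begin{equation}\label{eq:bayes}
\E\sum_t\ell_t(i_t)=\E\sum_t\min_i\E_{t-1}\ell_t(i)\le\E\min_iM_{-1}(i).
\end{equation}

Once $\est_I$ is known, $\sqrt{L_I(i)}$ is confined to a known interval of length $2\sqrt\kappa$. That interval also contains $\sqrt{\E_tL_I(i)}$ for every $t\ge\max I$. In particular,
\begin{equation}\label{eq:top}
\sqrt{M_J(i)}\le\sqrt{L_{[T]}(i)}+2\sqrt\kappa.
\end{equation}

\textbf{Comparing adjacent scales.} Fix $i$ and omit it from the notation. For $0\le j<J$, list the dyadic intervals of length $2^{j+1}$ from left to right. Let the $k$-th one end at $c_k$, and let its left half $I_k$ end at $a_k$. The right half also ends at $c_k$, so it contributes equally to $M_j$ and $M_{j+1}$. Hence
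\[
M_j-M_{j+1}=\sum_k(Y_k-Y_k'),\qquad Y_k=\E_{a_k}L_{I_k},\quad Y_k'=\E_{c_k}L_{I_k}.
\]
The same formula holds for $j=-1$ with $I_k=\{k\}$, $a_k=k-1$ and $c_k=k$. In both cases $c_k\le a_{k+1}$, $\sum_kY_k\le M_j$ and $\E_{a_k}Y_k'=Y_k$.

Given the estimates up to round $a_k$, the variable $\sqrt{Y_k'}$ lies in a fixed interval of length $2\sqrt\kappa$. For $j\ge0$ this was observed above. For $j=-1$ it follows from $Y_k'\in[0,1]$ and $\kappa\ge1$. Applying Lemma~\ref{lem:mgf} conditionally, from the last term to the first, gives
\[
\E\exp\Big(\lambda\sum_k(Y_k-Y_k')-8\lambda^2\kappa\sum_kY_k\Big)\le1.
\]
So for each fixed $\lambda>0$, with probability at least $1-e^{-\Lambda}$,
\begin{equation}\label{eq:scale}
M_j-M_{j+1}\le8\lambda\kappa M_j+\Lambda/\lambda.
\end{equation}

Take a union bound over $i$, over $j\in\{-1,\dots,J-1\}$, and over $\lambda=\sqrt{\Lambda/(8\kappa s)}$ for $s\in\{1,2,4,\dots,T\}$. With probability at least $1-1/T$, all the inequalities~\eqref{eq:scale} hold. Suppose they do. If $M_j\ge1$, choosing $s\in[M_j,2M_j]$ gives $M_j-M_{j+1}\le8\sqrt{\kappa\Lambda M_j}$. Therefore
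\[
\sqrt{M_j}\le\sqrt{M_{j+1}}+8\sqrt{\kappa\Lambda},
\]
and this is also true when $M_j<1$. Summing over $j$ and using~\eqref{eq:top}, we get $\sqrt{M_{-1}(i)}\le\sqrt{L_{[T]}(i)}+B$ for every $i$.

On the remaining event, which has probability at most $1/T$, we have $M_{-1}(i)\le T$. By~\eqref{eq:bayes}, the expected cost of the policy is at most $1$.
\end{proof}

\section{Proofs for Section~\ref{sec:experts}}\label{app:experts}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Choose $q_0=\poly(d,T)$ so that the bound in Lemma~\ref{lem:hlm} for $n=q_0$ is at most $q_0/T$. Set $q=\max\{T,d+1,2^{d^\star+1},q_0\}$.

A path in a tree of depth $d+1$ contains at most $q$ points. If $\HH_q$ shattered such a tree, then so would $\HH$. Thus $\ld(\HH_q)\le d$. Next, a shattered dual tree of depth $d^\star+1$ has at most $2^{d^\star+1}\le q$ witnessing points. Replacing each function in it by a member of $\HH$ that agrees on these points would give a shattered dual tree for $\HH$. So the dual Littlestone dimension of $\HH_q$ is at most $d^\star$.

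A tree shattered by $\HH_q^{\mathrm{label}}$ becomes one shattered by $\HH_q$ if we drop the labels and exchange the children of nodes with label $1$. The dual class of $\HH_q^{\mathrm{label}}$ is the union of the dual class of $\HH_q$ and its complements. Together with~\eqref{eq:union}, this proves the first assertion.

Suppose that the second assertion fails for some $g\in\HH_q$. Run the rule of Lemma~\ref{lem:hlm} for $q_0$ rounds. In round $t$, give it an example $(x,g(x))$ on which $\mu_t$ errs with probability greater than $1/T$. The sequence is realizable because $q_0\le q$. The total error exceeds $q_0/T$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:experts}}

\begin{proof}
The first assertion follows from Fact~\ref{fact:add}, since an expert has at most $d+1$ pieces.

For the second, fix $h\in\HH$ with $L_{[T]}(h)=L^\star$. We choose the pairs of an expert one at a time, keeping $h\in V$. If $\soa(V)\notin\HH_q$, Fact~\ref{fact:split} gives an index $a_k$ with $h\in V[x^V_{a_k}]$.

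Otherwise, let $g=\soa(V)$, and let $t_k\ge l$ be the first round for which
\[
\sqrt{L_{[l,t_k]}(g)}>\sqrt{L_{[l,t_k]}(h)}+2\sqrt{\kappa_1}.
\]
If there is no such round before $T$, set $t_k=T$ and choose all remaining indices arbitrarily. If there is one, the accuracy assumption gives $L'_{[l,t_k]}(g)>L'_{[l,t_k]}(h)$. Hence $S'_{[l,t_k]}$ contains a point $x$ with $g(x)\ne h(x)$. Let $a_k\le T\le q$ be its position. Then $h\in V[x]$.

In either case, the displayed inequality fails before round $t_k$, and that round adds at most one mistake. So the piece $P=[l,t_k]$ satisfies
\[
\sqrt{L_P(g)}\le\sqrt{L_P(h)}+2\sqrt{\kappa_1}+1\le\sqrt{L_P(h)}+3\sqrt{\kappa_1}.
\]
If all $d$ pairs are used before the end, then $V=\{h\}$ by~\eqref{eq:soa}, and the last piece satisfies the same inequality. Fact~\ref{fact:add} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
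Let $u=2+2\log_2T$. Run each sanitizer with privacy parameters $(\eps/u,\delta/u)$ and failure probability $\beta/(4T)$. There are at most $2T$ dyadic intervals, so all calls succeed with probability at least $1-\beta/2$. On this event, Theorem~\ref{thm:sanitizer}, Lemma~\ref{lem:local} and Fact~\ref{fact:add} show that the assumption of Lemma~\ref{lem:experts} holds with a fixed
\[
\kappa_1=\poly(d,d^\star,\log(T/\delta\beta))/\eps.
\]
We use Theorem~\ref{thm:feedback} with $\kappa=(d+1)\kappa_1$ and $N=(Tq)^d$.

\textbf{Privacy.} Add all synthetic sequences to the adversary's view. The view up to the choice of the challenge pair has the same law for both values of $b$, so condition on it. Every example other than the challenge is determined by the preceding view. Thus a sanitizer call on an interval containing the challenge is conditionally $(\eps/u,\delta/u)$-indistinguishable. There are at most $u$ such calls. Every other call, and every draw of a hypothesis, has the same conditional law for both values of $b$. Basic composition gives $(\eps,\delta)$-differential privacy.

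\textbf{Regret.} The learner is proper by construction. Let $\pi_t$ be the probability that $h_t$ errs, given the history and $(x_t,y_t)$. The example is chosen without seeing $h_t$, so Lemma~\ref{lem:local} gives $\pi_t\le\langle w_t,\ell_t\rangle+1/T$. Let $M$ be the number of mistakes. By Fact~\ref{fact:conc}, Theorem~\ref{thm:feedback} and Lemma~\ref{lem:experts}, with probability at least $1-\beta$,
\[
\sqrt M\le\sqrt{L^\star}+B',\qquad B'=O\left(\log T\sqrt{\kappa\log(NT)}+\sqrt{\log(T/\beta)}\right).
\]
Here $\log N=O(d(d^\star+\log(dT)))$. Squaring proves the theorem with $K=4B'^2$.
\end{proof}

\section{Sanitization with Square-Root Error}\label{app:sanitizer}

We prove Theorem~\ref{thm:sanitizer} in three steps. We first give a privacy lemma, then treat finite domains, and finally reduce a Littlestone class to a finite domain.

\subsection{Individual Charging}

A \emph{test} consists of a set $B\subseteq\Z$, a real function $c$ of the dataset, a threshold $\theta$, and a parameter $\gamma>0$. Replacing an entry $z$ by $z'$ must change $c$ by at most $1$, and must leave it unchanged if $z,z'\notin B$. The test \emph{fires} if $c(S)+\lap(1/\gamma)\ge\theta$, where $\lap(b)$ denotes fresh Laplace noise of scale $b$. When it fires, every point of $B$ is \emph{charged} $\gamma^2$. Put
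\[
\lambda=\frac{2+\ln(1/\delta)}{\eps},\qquad\rho=\frac1{100\lambda^2}.
\]
The next lemma is a version of the charging principle of \citet{kaplan2021} and \citet{cohen2023}. We include a proof that allows $\gamma$ to vary between tests.

\begin{lemma}\label{lem:charge}
Fix neighboring datasets $S,S'$. Consider a bounded number of tests, each determined by the outcomes of the previous ones and each having $\gamma^2\le\rho$. Suppose that, on every sequence of outcomes, each point is charged at most $\rho$ in total. Then the sequences of outcomes on $S$ and $S'$ are $(\eps,\delta)$-indistinguishable.
\end{lemma}
\begin{proof}
Let $z,z'$ be the differing entries. Condition on the previous outcomes, and consider a test with $B\cap\{z,z'\}\ne\emptyset$. All other tests have zero privacy loss. Let $a,a'$ be the firing probabilities on $S,S'$. Let $X$ equal $\ln(a/a')$ if the test fires and $\ln((1-a)/(1-a'))$ otherwise. Expectations are taken on input $S$.

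The Laplace distribution gives $|X|\le\gamma\le0.1$, and hence $|a-a'|\le2\gamma a$. If $a\ge1/2$, then $\E X^2\le2a\gamma^2$. If $a<1/2$, both $1-a$ and $1-a'$ are at least $1/4$, so $|X|\le8\gamma a$ when the test does not fire. In both cases $\E X^2\le9a\gamma^2$.

We use $e^x\le1+x+x^2$ for $|x|\le1$. From $\E e^{-X}=1$ we get $\E X\le\E X^2$. Since $\lambda\ge1$ and $\lambda\gamma\le0.1$,
\[
\E e^{\lambda X}\le1+18\lambda^2\gamma^2a.
\]
Multiplying the term for firing by $e^{-100\lambda^2\gamma^2}$ lowers this expectation by at least
\[
ae^{-\lambda\gamma}\big(1-e^{-100\lambda^2\gamma^2}\big)\ge25\lambda^2\gamma^2a.
\]
Thus $\E\exp(\lambda X-100\lambda^2\gamma^2\I[\text{fires}])\le1$.

Iterate this inequality over all tests. The sum of $\gamma^2$ over fired tests involving $z$ or $z'$ is at most $2\rho$. So the total privacy loss satisfies $\E e^{\lambda X_{\mathrm{tot}}}\le e^{200\lambda^2\rho}=e^2$, and $\Pr[X_{\mathrm{tot}}>\eps]\le e^{2-\lambda\eps}=\delta$. The same argument applies with $S$ and $S'$ exchanged.
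\end{proof}

\subsection{Finite Domains}

\begin{lemma}\label{lem:finite}
If $|\Z|=m$, then every $\G\subseteq\{0,1\}^\Z$ has an $(\eps,\delta)$-differentially private $(\kappa,\beta)$-square-root sanitizer with $\kappa=\poly(\log(nm|\G|/\delta\beta))/\eps$.
\end{lemma}

Algorithm~\ref{alg:finite} runs multiplicative weights with noise adapted to the estimated count. Points that exhaust their budget are postponed to the next phase. Its parameters are
\[
J=\lfloor\log_2n\rfloor+1,\quad R=\lceil n\ln(em)\rceil+1,\quad
\Lambda=\ln\frac{2|\G|RJ}{\beta},\quad\kappa_0=\Lambda\sqrt{\frac{12J\ln(em)}{\rho}}.
\]

\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwGlobal{class $\G$ over a domain $\Z$ of size $m$}
\KwInput{dataset $S\in\Z^n$}
$U_1\gets\Z$.\;
\For{$i=1,\dots,J$}{
$n_i\gets n/2^{i-1}$, $W\gets U_i$, and $p(z)\gets n_i/m$ for $z\in W$.\;
\For{at most $R$ iterations}{
Scan the pairs $(g,\xi)\in\G\times\{\pm1\}$. For each, set $B=g\cap W$, $\mu=p(B)$, $\sigma=\sqrt{\kappa_0(\mu+\kappa_0)}$, and test whether $\xi S(B)+\lap(\sigma/\Lambda)\ge\xi\mu+3\sigma$.\;
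If no test fires, leave this loop. Otherwise stop the scan at the first firing.\;
For that test, multiply $p(z)$ by $e^{\xi\kappa_0/\sigma}$ for all $z\in B$.\;
Remove from $W$ all points whose charge in this phase exceeds $\rho/(2J)$.\;
}
$W_i\gets W$, $p_i\gets p$, $U_{i+1}\gets U_i\setminus W$.\;
}
Output $\est(g)=\sum_ip_i(g\cap W_i)$.\;
\caption{Square-root sanitizer for a finite domain}\label{alg:finite}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Every test has $\gamma^2=\Lambda^2/\sigma^2\le\Lambda^2/\kappa_0^2\le\rho/(2J)$. So each point is charged at most $\rho/J$ per phase. The tests and the output are determined by the outcomes, and privacy follows from Lemma~\ref{lem:charge}.

There are at most $2|\G|RJ$ tests. With probability at least $1-\beta$, the noise in each has absolute value at most the corresponding $\sigma$. Assume this event. We show by induction that $S(U_i)\le n_i$, which is clear for $i=1$.

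In phase $i$, write $s(z)=S(\{z\})$ and define
\[
\Phi=\sum_{z\in W}\Big(s(z)\ln\frac{s(z)}{p(z)}-s(z)+p(z)\Big).
\]
Each summand is nonnegative, so removing points does not increase $\Phi$. Initially $\Phi\le n_i\ln(em)$.

Suppose a test fires, and put $\eta=\kappa_0/\sigma\le1$. Then $\xi(S(B)-\mu)\ge2\sigma$. The multiplicative update lowers $\Phi$ by
\[
\Delta=\xi\eta S(B)-\mu(e^{\xi\eta}-1)\ge\eta|S(B)-\mu|-\mu\eta^2\ge\eta|S(B)-\mu|-\kappa_0.
\]
It follows that $\Delta\ge\kappa_0$ and $\Delta\ge\eta|S(B)-\mu|/2$. Since $\kappa_0\ge1$, fewer than $R$ tests fire, and the phase ends with a scan in which none does.

The total charge that this firing places on the entries of $S$ is
\[
\frac{\Lambda^2S(B)}{\sigma^2}\le\Lambda^2\left(\frac1{\kappa_0}+\frac{\eta|S(B)-\mu|}{\kappa_0\sigma}\right)\le\frac{3\Lambda^2\Delta}{\kappa_0^2}.
\]
Over the phase these charges sum to at most $3\Lambda^2n_i\ln(em)/\kappa_0^2=n_i\rho/(4J)$. Hence at most $n_i/2$ entries are removed, which completes the induction.

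Since $n/2^J<1$, the disjoint sets $W_1,\dots,W_J$ contain all entries of $S$. The last scan of phase $i$ gives $|S(B)-\mu|\le4\sqrt{\kappa_0(\mu+\kappa_0)}$ for $B=g\cap W_i$ and $\mu=p_i(B)$. If $\mu\ge\kappa_0$, then $(\sqrt{S(B)}-\sqrt\mu)^2\le(S(B)-\mu)^2/\mu\le32\kappa_0$. Otherwise $(\sqrt{S(B)}-\sqrt\mu)^2\le|S(B)-\mu|\le32\kappa_0$. Fact~\ref{fact:add} proves the lemma with $\kappa=32J\kappa_0$.
\end{proof}

\subsection{Reducing to a Finite Domain}

Let $\G\subseteq\{0,1\}^\Z$ be as in Theorem~\ref{thm:sanitizer}. Regard points of $\Z$ as functions on $\G$. For $C\subseteq\Z$, the expressions $\ld(C)$, $\soa(C)$ and $C[g]$ refer to this dual view.

\textbf{Cells.} We maintain a finite partition of $\Z$ into \emph{cells}. Each cell has a \emph{representative} $\G\to\{0,1\}$ and a \emph{level}. A cell may lose points, but its representative and level never change.

Cells are made by the procedure $\mathsf{Create}(C)$, for nonempty $C\subseteq\Z$. Let $q_1=2^{d+1}$. If $\soa(C)$ is $q_1$-locally realizable by $\Z$, make $C$ a cell with representative $\soa(C)$ and level $\ld(C)$. Otherwise, use Fact~\ref{fact:split} to partition $C$ into at most $q_1$ nonempty sets of smaller dimension, and recurse on them. This produces at most $q_1^{d^\star}$ cells, each of level at most $\ld(C)$.

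Let $u_z$ be the representative of the cell containing $z$. The class $\{z\mapsto u_z(g):g\in\G\}$ has Littlestone dimension at most $d$. Indeed, a shattered tree of depth $d+1$ would have $q_1$ witnessing concepts. Replacing each node $z$ by a point that agrees with $u_z$ on these concepts would give a tree shattered by $\G$. By Lemma~\ref{lem:xor}, the class of error sets
\[
\F=\{e_g:g\in\G\},\qquad e_g=\{z:g(z)\ne u_z(g)\},
\]
has Littlestone dimension at most $D$, for a fixed integer $D=O(d)$ with $D\ge1$. Our aim is to refine the partition until every $S(e_g)$ is small.

\textbf{Candidates.} The next definition and claim adapt the rank and the counting argument of \citet{moran2026}. Let $k=2^{d^\star}+2D+2$. For $f\subseteq\Z$, let $\F(f,A)$ consist of the members of $\F$ that agree with $f$ on $A$. For $0\le j\le D+1$, put
\[
\F_j=\{f\subseteq\Z:\ld(\F(f,A))\ge j\text{ whenever }|A|\le k-j\}.
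\]
Then $\F\subseteq\F_0$ and $\F_{D+1}=\emptyset$. Every member of $\F_j$ is $(2^{d^\star}+D+1)$-locally realizable by $\F$. In particular, $\ld(\F_j)\le D$.

\begin{claim}\label{cla:rank}
Let $0\le j\le D$. If more than $(k+1)^D$ members of $\F_j$ contain a set $Y$, then some member of $\F_{j+1}$ contains $Y$.
\end{claim}
\begin{proof}
We first prove the following by induction on $i$. If $\ld(V)\le i$ and $|V|>(k+1)^i$, there is a function $f$ that agrees with at least two members of $V$ on each set of at most $k$ points. The case $i=0$ is vacuous. For $i\ge1$, try $f=\soa(V)$. If this fails on a set $A$, then all but at most one member of $V$ lie in $\bigcup_{z\in A}V[z]$. One of these classes has more than $(k+1)^{i-1}$ members, and the induction hypothesis applies to it.

Apply this statement to the members of $\F_j$ that contain $Y$. Taking sets of one point shows that the resulting $f$ contains $Y$. Now let $|A|\le k-j-1$. Two members $f_1,f_2\in\F_j$ agree with $f$ on $A$ and differ at some point $z$. The classes $\F(f_1,A\cup\{z\})$ and $\F(f_2,A\cup\{z\})$ both have dimension at least $j$. They lie in $\F(f,A)$ and give opposite labels to $z$. So $\ld(\F(f,A))\ge j+1$, and $f\in\F_{j+1}$.
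\end{proof}

For $0\le j\le D$ and $f\in\F_j$, define the \emph{score}
\[
c_{j,f}(S)=\min_{f'\in\F_{j+1}\cup\{\emptyset\}}S(f\setminus f').
\]
This is a valid function for a test with $B=f$. If the score is positive, no member of $\F_{j+1}$ contains all the points of $S$ that lie in $f$. By Claim~\ref{cla:rank} and Sauer's lemma, the number of pairs with positive score is at most
\[
Q=(D+1)(n+1)^D(k+1)^D.
\]
Moreover, if all scores are at most $\theta$, downward induction on $j$ gives $S(f)\le(D+1-j)\theta$ for $f\in\F_j$. In that case,
\begin{equation}\label{eq:scores}
S(e_g)\le(D+1)\theta\quad\text{for all }g\in\G.
\end{equation}

\begin{claim}\label{cla:level}
If $f\in\F_j$ and $C$ is a cell of level $i$, then $\ld(C\cap f)<i$.
\end{claim}
\begin{proof}
Otherwise some $A\subseteq C\cap f$ with $|A|\le2^i\le2^{d^\star}$ has $\ld(A)\ge i$. By local realizability, $A\subseteq e_g$ for some $g\in\G$. Let $C^\circ$ be the cell at the time of its creation. Then $A\subseteq C^\circ[g]$, and $\ld(C^\circ[g])<i$ by~\eqref{eq:soa}. This is a contradiction.
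\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sanitizer}]
Put $R'=nd^\star+1$, $\Lambda'=\ln(R'Q/\delta\beta)$ and $\gamma=\sqrt{\rho/(d^\star+1)}$. Fix a linear order on all pairs $(j,f)$, independently of the data. Start with $\mathsf{Create}(\Z)$ and repeat the following steps, where $\F_j$ always refers to the current partition.
\begin{enumerate}
\item Scan the pairs with positive score in order, testing whether $c_{j,f}(S)+\lap(1/\gamma)\ge2\Lambda'/\gamma$. If no test fires, stop and output the cells and their representatives.
\item At the first firing, end the scan. For each current cell $C$ that meets $f$, remove $C\cap f$ from $C$ and call $\mathsf{Create}(C\cap f)$.
\end{enumerate}

\textbf{Size.} By Claim~\ref{cla:level}, every charged point moves to a cell of lower level. So each point is charged at most $d^\star$ times. A positive score implies that $f$ contains an entry of $S$, so there are at most $R'$ scans. Each cell gives rise directly to at most $R'q_1^{d^\star}$ new cells, all of lower level. The final number $m$ of cells therefore satisfies
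\[
m\le q_1^{d^\star}\big(1+R'q_1^{d^\star}\big)^{d^\star},\qquad\text{so}\qquad\log m\le\poly(d,d^\star,\log(2n)).
\]

\textbf{Privacy.} Fix neighbors $S,S'$. Consider an auxiliary procedure that performs at most $R'$ scans, each over the pairs having positive score on at least one of $S$ and $S'$. Its tests depend only on previous outcomes, and not on which of the two datasets is the input. Claim~\ref{cla:level} still bounds each point's charge by $d^\star\gamma^2\le\rho$. By Lemma~\ref{lem:charge}, its outputs on $S$ and $S'$ are $(\eps,\delta)$-indistinguishable.

On either input, the auxiliary and actual procedures can be coupled to give the same output unless a test with score zero fires. This has probability at most $R'Qe^{-2\Lambda'}\le\delta$. Since $\delta+(1+e^\eps)\delta\le4\delta$, the actual procedure is $(\eps,4\delta)$-differentially private.

\textbf{Accuracy.} With probability at least $1-\beta$, all noise variables have absolute value at most $\Lambda'/\gamma$. Then all scores in the last scan are at most $3\Lambda'/\gamma$. Write $S=(z_1,\dots,z_n)$. By~\eqref{eq:scores}, every $g\in\G$ satisfies
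\[
\Big|S(g)-\sum_{i=1}^nu_{z_i}(g)\Big|\le\kappa':=\frac{3(D+1)\Lambda'}{\gamma}=\frac{\poly(d,d^\star,\log(n/\delta\beta))}{\eps}.
\]
In particular, $S(g)\approx_{\kappa'}\sum_iu_{z_i}(g)$.

Finally, replace each entry by its cell. Apply Lemma~\ref{lem:finite} on the set of nonempty cells, with the class induced by the functions $z\mapsto u_z(g)$. This class has Littlestone dimension at most $d$, and hence at most $(m+1)^d$ members. By the triangle inequality, the resulting estimates have the required accuracy with probability at least $1-2\beta$. The two stages together are $(2\eps,5\delta)$-differentially private. Rescaling $\eps,\delta,\beta$ by constants completes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Both lower bounds use privacy only through the following lemma.

\begin{lemma}\label{lem:hybrid}
Suppose an adversary holds a uniform sign $\sigma$ and independent random coins $\omega$. Suppose that for each $\omega$ there is a set $A(\omega)$ of rounds outside which its example depends only on $\omega$ and the previous hypotheses. If the learner is $(\eps,\delta)$-differentially private, then every bounded function $F$ of $(h_1,\dots,h_T)$ satisfies
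\[
|\E[\sigma F]|\le2\eps\cdot\E|A(\omega)|\cdot\sup|F|.
\]
\end{lemma}
\begin{proof}
Two $(\eps,\delta)$-indistinguishable distributions have total variation distance at most $\eps+\delta\le2\eps$. Fix $\omega$, and change the sign used in the rounds of $A(\omega)$ one round at a time. Each change is an instance of the privacy game. After averaging over $\omega$, the laws of the hypotheses for the two signs are at distance at most $2\eps\E|A(\omega)|$. The claim follows since $\E[\sigma F]=\frac12(\E[F\mid\sigma=1]-\E[F\mid\sigma=-1])$.
\end{proof}

Let $\clip$ denote projection onto $[-1,1]$. We also use the standard bound for online gradient ascent.

\begin{fact}[\citealp{zinkevich2003}]\label{fact:ogd}
Let $v_1,\dots,v_\tau\in[-2,2]$, $\theta_1=0$ and $\theta_{t+1}=\clip(\theta_t+v_t/(2\sqrt\tau))$. Then $\sum_{t\le\tau}v_t(\sigma-\theta_t)\le2\sqrt\tau$ for every $\sigma\in[-1,1]$.
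\end{fact}

Finally, by Khintchine's inequality, a sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/2}$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Among three distinct concepts, some two are not complements. Fix two such concepts, a point $x$ where they differ, and a point $x^\circ$ where both have the label $y^\circ$. Encode round $t$ by $b_t\in\{-1,0,1\}$. The value $0$ stands for $(x^\circ,y^\circ)$, and $b_t=\pm1$ stands for $(x,(1+b_t)/2)$. Let $u_t=2h_t(x)-1$ and $N_{\mathrm{act}}=\sum_t|b_t|$.

The learner makes at least $(N_{\mathrm{act}}-\sum_tu_tb_t)/2$ mistakes, while $L^\star\le(N_{\mathrm{act}}-|\sum_tb_t|)/2$. So the regret is at least $G/2$, where
\[
G=\Big|\sum_tb_t\Big|-\sum_tu_tb_t.
\]
In each strategy below, $b_t=0$ in all unspecified rounds.

\textbf{Two simple adversaries.} First, repeat one uniform sign for $\lceil1/(10\eps)\rceil$ rounds. Then $L^\star=0$. Each of these predictions depends on at most $1/(10\eps)$ examples, so by Lemma~\ref{lem:hybrid} it is wrong with probability at least $0.4$. This gives regret $\Omega(1/\eps)$, which proves the theorem if $\eps L<20$. Second, $L$ independent uniform signs give $L^\star\le L$ and regret $\Omega(\sqrt L)$.

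It therefore suffices to assume $\eps L\ge20$ and force regret $\Omega(\sqrt{L/\eps})-O(\sqrt L)$. The better of this adversary and the second one then forces $\Omega(\sqrt{L/\eps})$.

\textbf{The main adversary.} Set
\[
s=\frac1{100\eps},\quad m=\Big\lfloor\frac{\eps L}{20}\Big\rfloor,\quad\tau=\max\{400m,\lceil2s\rceil\},\quad p=\frac s\tau,\quad\nu=\frac5{s\sqrt m}.
\]
Then $p\le1/2$ and $2sm\le L$. Also $m\tau\le T$, because $400m^2\le(\eps L)^2\le T$ and $m\lceil2s\rceil\le L\le T$.

The adversary plays $m$ episodes of $\tau$ rounds, with independent uniform signs $\sigma_1,\dots,\sigma_m$. Let $\sigma(t)$ be the sign of the episode containing $t$. It maintains
\[
\Theta_t=p\sum_{t'<t}\theta_{t'},\qquad r_t=\clip(\nu\Theta_t),
\]
where $\theta_t$ follows Fact~\ref{fact:ogd} with $v_t=u_t-r_t$ and is restarted in each episode. All these quantities are functions of the previous hypotheses alone. With a fresh uniform $\omega_t\in[0,1]$, it sets
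\[
b_t=\begin{cases}
\sigma(t)&\text{if }\omega_t<p,\\
-\mathrm{sign}(\theta_t)&\text{if }p\le\omega_t<p+p|\theta_t|,\\
0&\text{otherwise.}
\end{cases}
\]
Given the signs, the history and $h_t$, the mean of $b_t$ is $p(\sigma(t)-\theta_t)$, and its second moment is at most $2p$. Write $\Theta=\Theta_{m\tau+1}$. Orthogonality of martingale differences and Khintchine's inequality give
\begin{equation}\label{eq:walk}
\E\Big|\sum_tb_t\Big|\ge s\sqrt{m/2}-\E|\Theta|-\sqrt{2sm}.
\end{equation}

\textbf{The learner's gain.} With sums over the $m\tau$ rounds of the episodes,
\begin{equation}\label{eq:gain}
\E\sum_tu_tb_t=p\,\E\sum_t(u_t-r_t)(\sigma(t)-\theta_t)+p\,\E\sum_tr_t\sigma(t)-p\,\E\sum_tr_t\theta_t.
\end{equation}
By Fact~\ref{fact:ogd}, the first term is at most $2pm\sqrt\tau=2sm/\sqrt\tau\le0.1s\sqrt m$.

For the second term, consider episode $j$, with first round $t_0$. The value $r_{t_0}$ is independent of $\sigma_j$. Within the episode, $|r_t-r_{t_0}|\le\nu s$. So $F=p\sum_{t\text{ in episode }j}(r_t-r_{t_0})$ is a function of the hypotheses with $|F|\le\nu s^2$. The sign $\sigma_j$ is used only in the rounds of this episode with $\omega_t<p$, whose expected number is $s$. Lemma~\ref{lem:hybrid}, with the other signs included in the coins, gives $\E[\sigma_jF]\le2\eps\nu s^3$. Thus the second term is at most $2\eps\nu s^3m=0.1s\sqrt m$.

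For the third term, let $\psi(a)=\int_0^a\clip(v)\,dv$. Then $\psi(a)\ge|a|-1/2$, and $\psi'$ is $1$-Lipschitz. Hence
\[
\psi(\nu\Theta_{t+1})\le\psi(\nu\Theta_t)+\nu pr_t\theta_t+\nu^2p^2/2.
\]
Summing over $t$ and using $p^2\tau\le s$, we obtain
\[
p\sum_tr_t\theta_t\ge|\Theta|-\frac1{2\nu}-\frac{\nu sm}{2}=|\Theta|-0.1s\sqrt m-2.5\sqrt m.
\]

When we subtract~\eqref{eq:gain} from~\eqref{eq:walk}, the terms $\E|\Theta|$ cancel. Since $m\ge\eps L/40$,
\[
\E G\ge0.4s\sqrt m-\sqrt{2sm}-2.5\sqrt m=\Omega(\sqrt{L/\eps})-O(\sqrt L).
\]

\textbf{Enforcing the budget.} Modify the adversary so that it plays $b_t=0$ after $L$ nonzero rounds. This ensures $L^\star\le L$. Couple the two games until that time. Their values of $G$ differ by at most $2(N_{\mathrm{act}}-L)_+$, where $N_{\mathrm{act}}$ refers to the unmodified game. This variable is dominated by a binomial variable of mean $2sm\le L$, so $\E(N_{\mathrm{act}}-L)_+\le\sqrt L$. The modification therefore costs only $O(\sqrt L)$.
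\end{proof}

\subsection{Proof of Theorem~\ref{thm:hyper}}

\begin{proof}
Let $\X$ be the disjoint union of the spaces $\mathbb F_p^r$ over all primes $p$. Let $\HH$ consist of the affine hyperplanes of these spaces and their complements in $\X$. For a target hyperplane, predicting $1$ exactly on the affine span of the previous positive examples makes at most $r$ mistakes. By~\eqref{eq:union}, $\ld(\HH)\le2r+1$.

By Bertrand's postulate, there is a prime $p$ with $(4\eps T)^{1/r}\le p\le4(4\eps T)^{1/r}$. Let $Y=\mathbb F_p^r$ and $k=p^r$. For $v\in\mathbb R^Y$, put
\[
M(v)=\max_{h\in\HH}\sum_{x\in Y}(2h(x)-1)v(x).
\]
The class is closed under complements and contains a concept that vanishes on $Y$. So $M(v)\ge|v(Y)|$ and $M(v)\ge|2v(H)-v(Y)|$ for every hyperplane $H\subseteq Y$, where $v(H)=\sum_{x\in H}v(x)$. It follows that $M(v)\ge|v(H)|$.

A uniformly random hyperplane contains a given point with probability $1/p$. It contains two given distinct points with a probability $\pi\le1/p^2$ that does not depend on the points. Therefore
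\begin{equation}\label{eq:plane}
M(v)^2\ge\E_H[v(H)^2]=(1/p-\pi)\|v\|_2^2+\pi v(Y)^2\ge\frac{\|v\|_2^2}{2p}.
\end{equation}

The adversary draws $\sigma\in\{\pm1\}^Y$ uniformly. Let $u_t(x)=2h_t(x)-1$. For each $x\in Y$, define $\theta_t(x)$ by Fact~\ref{fact:ogd} with $\tau=T$ and $v_t=u_t(x)$. In round $t$, the adversary draws $x_t$ uniformly from $Y$, draws $b_t\in\{\pm1\}$ with mean $(\sigma(x_t)-\theta_t(x_t))/2$, and presents $(x_t,(1+b_t)/2)$.

Let $V(x)=\sum_{t:x_t=x}b_t$. Twice the regret equals $M(V)-\sum_tu_t(x_t)b_t$. By Fact~\ref{fact:ogd},
\[
\E\sum_tu_t(x_t)b_t=\frac1{2k}\sum_{x\in Y}\E\sum_tu_t(x)(\sigma(x)-\theta_t(x))\le\sqrt T.
\]

The average $\bar\theta=\frac1T\sum_t\theta_t$ is a function of the hypotheses with values in $[-1,1]^Y$. The sign $\sigma(x)$ is used only in rounds with $x_t=x$. Lemma~\ref{lem:hybrid} gives $\E[\sigma(x)\bar\theta(x)]\le2\eps T/k\le1/2$. Hence
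\[
\E\|\sigma-\bar\theta\|_2\ge\frac{\E\langle\sigma,\sigma-\bar\theta\rangle}{\sqrt k}\ge\frac{\sqrt k}2.
\]
The vector $V-\frac T{2k}(\sigma-\bar\theta)$ is a sum of $T$ martingale differences, each with expected squared norm at most $1$. Thus $\E\|V\|_2\ge T/(4\sqrt k)-\sqrt T$. By~\eqref{eq:plane}, twice the expected regret is at least
\[
\frac{T}{4\sqrt{2pk}}-2\sqrt T=\Omega_r\left(\sqrt{T/\eps}\cdot(\eps T)^{-1/(2r)}\right)-2\sqrt T.
\]
Independent uniform labels at a single point force regret $\Omega(\sqrt T)$. The better of the two adversaries gives the stated bound.
\end{proof}

\end{document}
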